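# Learning Unions of Boxes in Time $2^{\tilde O(n^{1/4})}$, with Certificates against Sparse Adversarial Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the classes of a data distribution are localized on well-separated unions of axis-aligned boxes, a classifier robust to $\ell_0$-bounded perturbations exists. Finding one from samples is much harder. Even without an adversary, learning a union of boxes contains the problem of learning DNF formulas, for which the best known running time has been $2^{\tilde O(n^{1/3})}$ since the 2001 algorithm of Klivans and Servedio. In this work, we learn unions of polynomially many boxes in $\mathbb R^n$, and hence polynomial-size DNF formulas, in time $2^{\tilde O(n^{1/4})}$ from random examples under every distribution. The same bound holds for agnostically learning a box or a conjunction. The proof rests on a structure theorem: every sample has a quasi-polynomial family of subsets from which the complement of any box can be approximately assembled, with no point covered more than $\tilde O(\sqrt n)$ times. We then show that if the data are strongly localized on boxes at radius $\epsilon$, a classifier with deterministic certificates at nearly that radius can be learned in time $\exp((n/\epsilon)^{1/4}\,\mathrm{polylog}\,n)$.

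## 1 Introduction

A sparse adversary may overwrite $\epsilon$ of the $n$ pixels of an image with arbitrary values. Certified defenses against it usually take a vote among classifiers that each see a few pixels (Levine and Feizi, 2020; Jia et al., 2022; Hammoudeh and Lowd, 2023). Their certificates are sound, but they come with no guarantee of approaching the robustness that the data allow.

Pal, Vidal and Sulam (2024) studied what the data allow. They proved that a robust classifier exists whenever the distribution is *strongly localized*, meaning that each class places most of its mass on a set that the other classes stay away from. Taking these sets to be unions of axis-aligned boxes, they obtained the nearest-box classifier Box-NN, which has a simple certificate. They fit the boxes heuristically, and named the difficulty of learning them as the main limitation of their work. Emmanouilidis et al. (2026) likewise observe that the theory does not say how to find the localization sets, and address this for Gaussian mixtures under $\ell_2$ attacks. The difficulty with boxes is computational, since the sample complexity of robustly learning VC classes is now understood (Montasser, 2026; Hanneke and Shaeiri, 2026).

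Behind this difficulty lies one of the oldest problems of learning theory. On binary images, a union of $M$ boxes is a DNF formula with $M$ terms, and Valiant (1984) asked how fast such formulas can be learned. For polynomial $M$ and arbitrary distributions, Bshouty (1996) and Tarui and Tsukiji (1999) achieved time $2^{\tilde O(\sqrt n)}$, and Klivans and Servedio (2001) achieved $2^{\tilde O(n^{1/3})}$. To our knowledge the exponent $1/3$ has not been improved since. Razborov and Sherstov (2010) proved that it cannot be improved by representing all DNF formulas as halfspaces over a fixed set of features. Diakonikolas, Kane and Ren (2025) reached the same exponent for agnostically learning a single conjunction.

We lower the exponent to $1/4$ by computing features from the unlabeled sample. The exponent was suggested by communication complexity. Under product distributions, set disjointness costs about $\sqrt n$ bits (Babai, Frankl and Simon, 1986) and, at constant error, about $n^{1/4}$ qubits (Bottesch, Gavinsky and Klauck, 2015). Such protocols may depend on the distributions of both players. A learner has no distribution over targets, and it needs inverse-polynomial error. Our construction instead uses the sifting and positivity arguments of Kelley and Meka (2023), which were adapted to matrices by Kelley, Lovett and Meka (2024) and by Abboud et al. (2024).

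Our contributions are the following.

1. In Section 2, we show that every sample has a small, computable family of subsets that approximately covers the complement of every box with overlap $\tilde O(\sqrt n)$.
2. In Section 3, we deduce that unions of boxes, DNF formulas and majority votes of decision trees of polynomial size are learnable in time $2^{\tilde O(n^{1/4})}$ under every distribution. Single boxes are agnostically learnable in the same time.
3. In Section 4, we give an algorithmic counterpart of the existence theorem of Pal et al. for box-localized data. We learn a classifier, Mask-NN, that is certified at radius $(1-\eta)\epsilon$, in time exponential in $(n/\epsilon)^{1/4}$ up to logarithmic factors, for any fixed $\eta>0$.

## 2 Every Sample Admits a Low-Overlap Cover for All Boxes

A *box* in $\mathbb R^n$ is a product of closed intervals, possibly unbounded. Our algorithms access real inputs only through comparisons. Samples are lists, so repetitions are allowed. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and identify sets with their indicator vectors.

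A point lies outside a box when it violates one of $2n$ constraints, and it may violate as many as $n$ at once. We want to replace the constraints by tests of which only a few can fire together.

**Definition 2.1 (Cover family).** Let $x^1,\dots,x^N\in\mathbb R^n$. A list $\mathcal F$ of subsets of $[N]$ is a *$(\Gamma,\xi)$-cover family* if for every box $B$ we can select members of $\mathcal F$ so that the number $\mathrm{count}_B(j)$ of selected sets containing $j$ satisfies:

1. $\mathrm{count}_B(j)\ge1$ whenever $x^j\notin B$;
2. $\mathrm{count}_B(j)=0$ for all but at most $\xi N$ of the points $x^j\in B$;
3. $\mathrm{count}_B(j)\le\Gamma$ for every $j$.

**Theorem 2.2.** *Let $\xi\in(0,1)$ and $\kappa=\log(4n/\xi)+\log\log(4N)$. Every list of $N$ points in $\mathbb R^n$ has a $(\Gamma,\xi)$-cover family with*
$$\Gamma=O\big(\sqrt n\,\log^2(4n/\xi)\big),\qquad |\mathcal F|\le\exp(O(\kappa^{25})).$$
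*It can be computed deterministically in time $N^{O(1)}\exp(O(\kappa^{25}))$.*

We need two lemmas, proved in Appendix A. The first adapts the argument of Kelley and Meka (2023). It finds a large sublist whose fluctuations are small compared with its mean.

**Lemma 2.3 (Regular sublist).** *Let $Y$ be a nonempty list of nonzero vectors in $\{0,1\}^W$, where $W\ge2$, and let $h\ge\log_2W$ be an integer. Let $r\ge2$ be even and $s>r$ odd. In time $(h|Y|)^{O(1)}W^{O(s)}$ we can find a sublist $E$ with $|E|\ge\exp(-4s^2h^2)|Y|$ whose mean $\bar e$ satisfies*
$$\big\|\mathbb E_{e\in E}(e-\bar e)^{\otimes r}\big\|\le\big(2\sqrt{r/s}\,\|\bar e\|\big)^r.$$

The second shows that a set can correlate with a tensor only by concentrating on one of a few explicit sets.

**Lemma 2.4 (Test sets).** *Let $T\in(\mathbb R^V)^{\otimes r}$ and $h\ge1+\ln|V|$. In time polynomial in the size of $T$ we can list at most $2|V|^r$ nonempty subsets of $V$, called test sets, with the following property. If $c\subseteq V$ and $\lambda\ge0$ satisfy $|c\cap H|\le\lambda\sqrt{|H|}$ for every test set $H$, then*
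$$|\langle T,c^{\otimes r}\rangle|\le(\lambda\sqrt h)^r\,\|T\|.$$

*Proof of Theorem 2.2.* We build a tree of pieces. Each piece consists of a set of points and a set $V$ of coordinates, and is charged $\sqrt{|V|}$. For a given box, either almost every point of a piece is outside the box, or the relevant constraints lie in test sets of much smaller total charge. In the first case we select the piece, and in the second we recurse.

Let $d=2n$, and let $Q$ be the power of two in $[2d/\xi,4d/\xi)$. Put
$$W=2dQ,\qquad h=\lceil\log_2W\rceil,\qquad r=4h,\qquad \Lambda=4h^3,\qquad s=2^{10}h^{10}r+1.$$
Then $h\ge\max(4,\,1+\ln d,\,1+\log_2Q)$. We will twice use the *harmonic bound*: if a set of size at most $d$ is emptied in steps, then the fractions of the current set removed at each step sum to at most $\sum_{k\le d}1/k\le h$.

**Step 1: Rounding.** Write $v^j=(x^j,-x^j)\in\mathbb R^d$, so that a box is given by constraints $v_i\le b_i$. Replace each value by its rounded rank,
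$$z_i^j=\Big\lfloor \frac QN\,\big|\{l:v_i^l<v_i^j\}\big|\Big\rfloor\in\{0,\dots,Q-1\}.$$
For a box $B$, let $t_i$ be the least $z_i^j$ among points with $v_i^j>b_i$, or $Q$ if there is none. Say that $j$ is *flagged at $i$* if $z_i^j\ge t_i$, and *flagged* if this holds for some $i$. Every point outside $B$ is flagged.

Suppose some point of $B$ is flagged at $i$. Take such a point with the least $v_i$, and a violating point that attains $t_i$. Both have $z_i=t_i$, so their unrounded ranks differ by less than $N/Q$. Every point of $B$ flagged at $i$ is counted in this difference. Hence at most $dN/Q\le\xi N/2$ points of $B$ are flagged.

**Step 2: The tree.** This step does not depend on the box. A *node* is a pair $(X,U)$ with $X\subseteq[N]$ and $U\subseteq[d]$, both nonempty. The root is $([N],[d])$. At a node, each point of $X$ starts with all coordinates of $U$ *active*. We repeat the following round until no point has an active coordinate.

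Let $\ell\ge1$ be the most common size of a nonempty active set, and let $Y$ be the points with exactly $\ell$ active coordinates. Encode each of them by a binary vector $e$ indexed by pairs $(i,I)$, where $i\in[d]$ and $I$ is a dyadic subinterval of $\{0,\dots,Q-1\}$. Set $e_{i,I}=1$ when $i$ is active and $z_i\in I$. Pad these vectors with zeros to dimension $W$, and apply Lemma 2.3 to obtain $E\subseteq Y$. Averages below are over $E$.

Let $f_i$ be the fraction of $E$ for which $i$ is active. Then
$$\|f\|\ge\ell/\sqrt{|U|},\qquad \|\bar e\|\le\sqrt h\,\|f\|.\tag{1}$$
The first inequality holds because $\sum_{i\in U}f_i=\ell$. The second holds because there are at most $h$ dyadic levels, and on each of them the entries $\bar e_{i,I}$ sum to $f_i$.

Order the entries of $f$ as $f_{(1)}\ge f_{(2)}\ge\cdots$. Since $\sum_{k\le d}1/k\le h$, some $k$ satisfies $kf_{(k)}^2\ge\|f\|^2/h$. Let $V\subseteq U$ consist of these top $k$ coordinates, and put $a=f_{(k)}$. Then
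$$f_i\ge a\ \text{ for } i\in V,\qquad a\sqrt{|V|}\ge\frac{\|f\|}{\sqrt h},\qquad a\ge\frac1{d\sqrt h}.\tag{2}$$

For $i\in V$, let $\mu_i$ be an integer median of $z_i$ over the points of $E$ for which $i$ is active. Each point of $E$ has an upper set and a lower set,
$$u=\{i\in V\text{ active}:z_i\ge\mu_i\},\qquad L=\{i\in V\text{ active}:z_i\le\mu_i\}.$$
Every $i\in V$ belongs to $u$ with probability at least $a/2$, and likewise to $L$.

The interval $\{\mu_i,\dots,Q-1\}$ is a disjoint union of at most $h$ dyadic intervals. Thus $u=\Pi e$ for a binary matrix $\Pi$ whose rows have disjoint supports of size at most $h$. Its operator norm is at most $\sqrt h$. By Lemma 2.3 and (1), the tensor $T=\mathbb E(u-\mathbb Eu)^{\otimes r}$ satisfies
$$\|T\|\le\big(2h\sqrt{r/s}\,\|f\|\big)^r\le\Big(\frac{\|f\|}{4\Lambda h}\Big)^r.\tag{3}$$

Let $F$ be the set of points of $E$ with $|L|\ge a|V|/4$. Since $\mathbb E|L|\ge a|V|/2$ and $|L|\le|V|$,
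$$|F|\ge\frac a4|E|\ge\frac{|E|}{4d\sqrt h}.\tag{4}$$
We call $(F,V)$ a *piece* and add $F$ to $\mathcal F$. For every test set $H$ of $T$ with $|H|\le|V|/\Lambda^2$, we give the piece a child node $(F,H)$. The round ends with each point of $F$ deactivating its nonempty lower set $L$ at the current node.

For a point of $F$, (1) and (2) give
$$\sqrt{|V|}\le\frac{4|L|}{a\sqrt{|V|}}\le4\sqrt{h|U|}\;\frac{|L|}{\ell}.$$
By the harmonic bound, every $j\in X$ therefore satisfies
$$\sum_{\text{pieces }(F,V)\text{ of the node with }j\in F}\sqrt{|V|}\ \le\ 4h^2\sqrt{|U|}.\tag{5}$$

**Step 3: A dichotomy for each piece.** Now fix a box. Call a piece *saturated* if at most $2^{-r}|E|$ points of its list $E$ are unflagged. Let
$$c=\{i\in V:t_i\le\mu_i\}.$$
We claim that if the piece is not saturated, then it has children $(F,H_1),\dots,(F,H_k)$, possibly none, such that
$$c\subseteq\bigcup_lH_l,\qquad \sum_l\sqrt{|H_l|}\le\frac h\Lambda\sqrt{|V|}.\tag{6}$$

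We first show that every nonempty $c'\subseteq c$ has a test set $H$ with
$$|c'\cap H|>\Lambda\,|c'|\sqrt{|H|/|V|}.\tag{7}$$
Suppose not. Apply Lemma 2.4 with $\lambda=\Lambda|c'|/\sqrt{|V|}$. Together with (3) and (2), it gives
$$\mathbb E\langle u-\mathbb Eu,c'\rangle^r\le\Big(\frac{|c'|\,\|f\|}{4\sqrt{h|V|}}\Big)^r\le\Big(\frac{a|c'|}4\Big)^r.$$
An unflagged point has $u\cap c'=\emptyset$, and so $\langle u-\mathbb Eu,c'\rangle\le-a|c'|/2$. Since $r$ is even, Markov's inequality shows that the piece is saturated, a contradiction.

Start with $c'=c$, and repeatedly remove from $c'$ a test set satisfying (7) until nothing is left. Each set removed satisfies
$$\sqrt{|H|}<\frac{\sqrt{|V|}}{\Lambda}\cdot\frac{|c'\cap H|}{|c'|}.$$
In particular $|H|\le|V|/\Lambda^2$, so $(F,H)$ is a child. The harmonic bound gives (6).

**Step 4: Selection.** Start at the root. At each visited node, select every saturated piece. For every other piece, visit the children given by (6). We verify the three properties of Definition 2.1.

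*Overlap.* We show by induction on $|U|$ that a point lies in at most $4h^2\sqrt{|U|}$ selected sets in the subtree of a visited node $(X,U)$. Only pieces containing the point can contribute. A saturated piece contributes $1\le\sqrt{|V|}$. By induction and (6), any other piece contributes at most
$$\sum_l4h^2\sqrt{|H_l|}\le\frac{4h^3}{\Lambda}\sqrt{|V|}=\sqrt{|V|}.$$
Summing with (5) completes the induction. Property 3 holds with $\Gamma=4h^2\sqrt d$.

*Coverage.* Suppose $(X,U)$ is visited and $j\in X$ is flagged at $i\in U$. The point deactivates $i$ in some piece $(F,V)$. For that piece, $j\in F$ and $t_i\le z_i^j\le\mu_i$, so $i\in c$. Either the piece is selected, or by (6) we visit a child $(F,H)$ with $i\in H$. Since $|H|<|U|$, this descent ends in a selected set containing $j$. This proves property 1.

*Error.* By (4), a selected set $F$ contains at most $2^{-r}\cdot4d\sqrt h\,|F|$ unflagged points. By property 3, the sizes of the selected sets sum to at most $\Gamma N$. The number of unflagged points that are covered is therefore at most
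$$2^{-4h}\cdot16\,d^{3/2}h^{5/2}N\le\xi N/2.$$
Here we used $2^h\ge4d^2/\xi$ and $2^{3h}\ge8h^{5/2}$. Adding the flagged points of $B$ from Step 1 gives property 2.

**Step 5: Size and time.** In each round, $Y$ contains at least a $1/d$ fraction of the points that still have an active coordinate. We have $s=O(h^{11})$, so by Lemma 2.3 and (4), $F$ contains an $\exp(-O(h^{24}))$ fraction of them. Each point has at most $d$ active coordinates. A round thus removes an $\exp(-O(h^{24}))$ fraction of all active point–coordinate pairs, of which there are initially at most $dN$. Hence a node has at most $\exp(O(h^{24}))\log(2N)$ pieces.

Each piece has at most $2d^r=\exp(O(h^2))$ children. The tree has at most $h$ levels, because $|U|$ at least halves from one level to the next. The total number of pieces is therefore $\exp(O(h^{25}+h\log\log(4N)))$. Each round takes time $N^{O(1)}W^{O(s)}$. ∎

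**Discussion on Theorem 2.2.**

1. The square root has a simple source. Take binary data with independent coordinates that equal $1$ with probability $a$, and a box requiring the coordinates in $c$ to vanish. If $a\le n^{-1/2}$, a typical point has $O(\sqrt n)$ ones. Otherwise, either $|c|=\tilde O(\sqrt n)$, or almost every point is outside the box and one set suffices. The theorem recovers this bound under arbitrary dependence.
2. The recursion loses nothing from level to level. The factor $4h^2$ spent in (5) is regained in (6), at the price of a polylogarithmic increase in $s$.
3. The family is built before the box is known. A learner can therefore use it as a set of features.

## 3 Low-Overlap Covers imply Learning in Time $2^{\tilde O(n^{1/4})}$

For a real score $v$ and a binary label, let $\mathrm{loss}(v,1)=\max(1-v,0)$ and $\mathrm{loss}(v,0)=\max(v,0)$. A *box combination of weight $M$* is a finite sum $G=\sum_lw_l\mathbf 1_{B_l}$, where the $B_l$ are boxes and $\sum_l|w_l|\le M$.

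**Theorem 3.1.** *Let $M\ge1$ and $\alpha\in(0,1)$. Given independent examples from any distribution on $\mathbb R^n\times\{0,1\}$, one can compute a classifier $\psi$ such that*
$$\mathbb E\,\Pr(\psi(x)\ne y)\le\mathbb E\,\mathrm{loss}(G(x),y)+\alpha$$
*for every box combination $G$ of weight $M$. The expectation on the left is over the training run. The number of examples, the training time and the time to evaluate $\psi$ are all*
$$\exp\!\Big(O\big(n^{1/4}\log^{27}(4nM/\alpha)\big)\Big).$$

*Proof.* We fit a low-degree polynomial in the features of Theorem 2.2 and threshold it, following the $L_1$ regression method of Kalai et al. (2008). The features are defined only on the sample, so we will insert the query point into the sample.

Put $\xi=\alpha/(8M)$ and $N=\lceil\exp(Cn^{1/4}\log^{27}(4nM/\alpha))\rceil$, for a large absolute constant $C$. Draw $(x^j,y^j)_{j\le N}$, and compute a $(\Gamma,\xi)$-cover family $\mathcal F$ from the unlabeled points.

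*Approximation.* Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$, and set
$$\varphi(v)=\mathsf T_k\Big(\frac{\Gamma+1-2v}{\Gamma-1}\Big)^2\Big/\,\mathsf T_k\Big(\frac{\Gamma+1}{\Gamma-1}\Big)^2.$$
We have $|\mathsf T_k|\le1$ on $[-1,1]$ and $\mathsf T_k\big(\frac{\Gamma+1}{\Gamma-1}\big)\ge\frac12(1+2/\sqrt\Gamma)^k$. For a suitable $k=O(\sqrt\Gamma\log(4/\xi))$, it follows that $\varphi(0)=1$ and $0\le\varphi\le\xi$ on $[1,\Gamma]$. By Definition 2.1, every box satisfies
$$\frac1N\sum_{j}\big|\varphi(\mathrm{count}_B(j))-\mathbf 1_B(x^j)\big|\le2\xi.\tag{8}$$

Let $\mathcal P$ be the space of functions on $[N]$ that are polynomials of degree at most $2k$ in the indicators of the sets of $\mathcal F$. It contains every $\varphi(\mathrm{count}_B)$. Its dimension $D$ satisfies
$$\log D\le2k\log(|\mathcal F|+1)=O(n^{1/4}\kappa^{27}),\qquad \kappa=O\big(\log C+\log(4nM/\alpha)\big).$$
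Hence $D\le\sqrt N$ when $C$ is large. The loss is $1$-Lipschitz, so by (8) each $G$ of weight $M$ has a counterpart $g^\star\in\mathcal P$ with
$$\frac1N\sum_j\mathrm{loss}(g^\star(j),y^j)\le\frac1N\sum_j\mathrm{loss}(G(x^j),y^j)+\frac\alpha4.\tag{9}$$

*Fitting.* Draw $N'=\lfloor\alpha N/4\rfloor$ training indices independently and uniformly from $[N]$. By linear programming, find $g\in\mathcal P$ of least average loss on these indices. Then choose $\vartheta\in(0,1)$ to minimize the training error of $\mathbf 1[g\ge\vartheta]$. Break ties deterministically.

For a uniformly random $\vartheta$, the probability of an error at any index is at most the loss there. So the training error is at most the training loss of $g^\star$. Conditionally on the list, the expectation of that loss is the left side of (9).

The classifiers $\mathbf 1[g\ge\vartheta]$ have VC dimension at most $D$. By the standard VC bound, the expected maximum difference between their error on the list and their training error is $O(\sqrt{D/N'})$, which is at most $\alpha/4$. Averaging also over the list, the expected fraction of $[N]$ that we misclassify is at most
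$$\mathbb E\,\mathrm{loss}(G(x),y)+\alpha/2.\tag{10}$$

*Prediction.* The classifier $\psi$ stores the list, the training indices, and one more independent uniform index $j_0$. If $j_0$ is a training index, $\psi$ outputs $0$. Otherwise, on input $x$ it replaces $x^{j_0}$ by $x$, computes $\mathcal F$, $g$ and $\vartheta$ for the modified list, and outputs $\mathbf 1[g(j_0)\ge\vartheta]$. This is a deterministic function of $x$, and it does not use the label at $j_0$.

For a fresh example $(x,y)$, the modified labeled list is again an independent sample, and it is independent of all the indices. The error probability is therefore at most (10) plus $N'/N\le\alpha/4$. All computations take time $N^{O(1)}$. ∎

Guarantees in expectation give guarantees with high probability in the usual way. By Markov's inequality, a run comes within a further $\alpha$ of the stated bound with probability $\Omega(\alpha)$. Taking the best of $O(\alpha^{-1}\log(1/\beta))$ runs on a validation sample gives confidence $1-\beta$, with $\alpha$ replaced by $O(\alpha)$.

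**Corollary 3.2.** *Under every distribution on $\mathbb R^n$, the following tasks can be solved from random examples within the time bound of Theorem 3.1.*

1. *Learning a union of $M$ boxes to error $\alpha$. This includes DNF formulas with $M$ terms over $\{0,1\}^n$.*
2. *Learning a majority vote of axis-aligned decision trees with $M$ leaves in total to error $\alpha$.*
3. *For arbitrary labels, achieving error within $\alpha$ of the best box. This includes agnostic learning of conjunctions.*

*Proof.* For the first task, the sum of the indicators of the boxes has zero loss. For the second, the number of positive votes minus the number of negative votes has zero loss, with ties labeled $0$. Leaves may have open sides, which changes nothing in Step 1 of Theorem 2.2. For the third, the loss of $\mathbf 1_B$ is its classification error. ∎

**Implications for Existing Lower Bounds.** A fixed feature map that represents every polynomial-size DNF formula as a halfspace needs dimension $2^{\Omega(n^{1/3})}$ (Razborov and Sherstov, 2010). A fixed linear space that approximates every conjunction pointwise needs dimension $2^{\Omega(\sqrt n)}$ (Klivans and Sherstov, 2010). Our features depend on the unlabeled data, and the approximation of a box may fail on a $\xi$ fraction of the points. Inequality (8) shows that these two relaxations are enough to go below both bounds.

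## 4 Certified $\ell_0$ Robustness via the Mask-NN Classifier

We return to images $x\in[0,1]^n$ with labels $y\in[K]$ and class conditionals $q_k$. Write $S^{+\epsilon}$ for the set of points within $\ell_0$ distance $\epsilon$ of $S$. The following is the strong localization condition of Pal et al. (2024), specialized to the sets that Box-NN uses.

**Definition 4.1.** A distribution is *$(\epsilon,\delta,\gamma)$-strongly localized on $M$ boxes* if there are nonempty unions of boxes $S_1,\dots,S_K\subseteq[0,1]^n$, with $M$ boxes in total, such that for every $k$,
$$q_k(S_k)\ge1-\delta,\qquad q_k\Big(\bigcup_{k'\ne k}S_{k'}^{+2\epsilon}\Big)\le\gamma.$$

Theorem 3.1 does not recover the boxes, so we cannot compute distances to them. We learn substitutes for these distances instead.

### 4.1 Construction and Robustness Certificate

We combine a partition of the pixels, as in Hammoudeh and Lowd (2023), with predictions on masked inputs, as in Xiang, Mahloujifar and Mittal (2022).

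Partition $[n]$ into groups $P_1,\dots,P_m$, and fix an integer $w\ge1$. Let $\mathcal J_j$ be the family of *masks* $J\subseteq P_j$ with $|J|<w$. The masked input $x^{j,J}$ has two entries for each $i\in P_j$. They are $(x_i,x_i)$ if $i\notin J$, and $(2,-1)$ if $i\in J$.

Suppose that for every group $j$ and class $k$ we have a binary classifier $\psi_{jk}$ on masked inputs. Define
$$D_{jk}(x)=\min\big\{|I|:\ I\in\mathcal J_j,\ \psi_{jk}(x^{j,J})=1\text{ for all }J\in\mathcal J_j\text{ with }J\supseteq I\big\},$$
with value $w$ if there is no such $I$. Put $D_k=\sum_jD_{jk}$, and let
$$\text{Mask-NN}(x)=\arg\min_kD_k(x).$$
Let $\mathrm{margin}(x)$ be the difference between the two smallest scores $D_k(x)$. The certificate has the same form as that of Box-NN.

**Lemma 4.2 (Robustness certificate).** *For any classifiers $\psi_{jk}$, Mask-NN gives the same label to $x$ and $x'$ whenever $\|x-x'\|_0<\mathrm{margin}(x)/2$.*

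The proof is in Appendix A.

**Key Intuition.** The score $D_k(x)$ counts the pixels that must be hidden before every group accepts class $k$. An ordinary vote lets one corrupted pixel reverse a whole group. Here a group resists in proportion to $w$, so the robustness of the groups adds up. A logarithmic $w$ will suffice, which keeps the masks few enough to enumerate.

### 4.2 Learning Mask-NN from Data

The *certified error at radius $\rho$* is the probability that $\text{Mask-NN}(x)\ne y$ or $\mathrm{margin}(x)\le2\rho$. By Lemma 4.2, it bounds the robust risk at radius $\rho$.

**Theorem 4.3.** *Let $1\le\epsilon\le n/2$ and $\eta,\alpha\in(0,1)$. Given these parameters, $M$, and examples from any distribution that is $(\epsilon,\delta,\gamma)$-strongly localized on $M$ boxes, one can learn a Mask-NN classifier whose expected certified error at radius $(1-\eta)\epsilon$ is at most*
$$\frac{12(\delta+M\gamma)}{\eta}+\alpha.$$
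*Training, prediction and certification take time*
$$\exp\!\Big((n/\epsilon)^{1/4}\cdot\big(\eta^{-1}\log(4nM/\alpha)\big)^{O(1)}\Big).$$

*Proof.* We choose the groups at random, train each $\psi_{jk}$ to be correct under all masks at once, and add up the margins. Set
$$\alpha_0=\frac{\eta\alpha}{25M},\qquad R=\Big\lceil\frac{18}{\eta^2}\ln\frac n{\alpha_0}\Big\rceil,\qquad m=\max\Big(1,\Big\lfloor\frac{2\epsilon}R\Big\rfloor\Big),\qquad w=\Big\lfloor\Big(1-\frac\eta3\Big)\frac{2\epsilon}m\Big\rfloor+1.$$
Then $m\ge\epsilon/R$ and $w\le2R+1$.

**Step 1: The groups.** Assign each pixel to an independent uniformly random group. Abort if some group has more than $2n/m$ pixels. This is impossible when $m=1$. Otherwise $n/m\ge R$, and the Chernoff bound shows that we abort with probability at most $me^{-R/3}\le\alpha_0$.

Lift a box $\prod_i[a_i,b_i]$ to masked inputs by requiring, for each $i\in P_j$, that the first entry be at least $a_i$ and the second at most $b_i$. The lifted set is a box. It contains $x^{j,J}$ exactly when $J$ contains every pixel of $P_j$ at which $x$ violates the original box.

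Let $G_{jk}$ be the sum of the indicators of the lifted boxes of class $k$. For the binary label $\mathbf 1[y=k]$ and every mask $J$, its loss at $x^{j,J}$ is at most:

- $\mathbf 1[x\notin S_k]$, if $y=k$;
- the number of boxes of class $k$ that $x$ violates at fewer than $w$ pixels of $P_j$, if $y\ne k$.

Let $\lambda_{jk}$ be the expectation of this bound over $(x,y)$.

Suppose $x$ is at distance more than $2\epsilon$ from a box, so that it violates the box at more than $2\epsilon$ pixels. If $m=1$, at least $w$ of them lie in $P_1$. Otherwise their expected number in $P_j$ is at least $2\epsilon/m\ge R$, and fewer than $w$ land there with probability at most $e^{-\eta^2R/18}\le\alpha_0$. Averaging over the partition, Definition 4.1 gives
$$\mathbb E\sum_k\lambda_{jk}\le\delta+M(\gamma+\alpha_0).\tag{11}$$

**Step 2: Correctness under all masks.** Fix $j$ and $k$. We use multiplicative weights over the perturbations, as in Feige, Mansour and Schapire (2015). Run $\tau$ rounds, where $\tau$ is the least odd positive integer with $\tau\ge11\ln|\mathcal J_j|$.

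In round $l$, generate each training example as follows. Draw a fresh $(x,y)$, and give each mask $J$ the weight $2^b$, where $b$ is the number of earlier hypotheses that err on $x^{j,J}$. Draw $J$ in proportion to its weight, and output $(x^{j,J},\mathbf 1[y=k])$. Train a hypothesis on this distribution by Theorem 3.1, with weight $M$ and accuracy $\alpha_0$. An empty group is given one constant coordinate.

Let $\mathrm{err}_l(x,y)$ be the probability, over this draw of $J$, that the new hypothesis errs. Comparison with $G_{jk}$ shows that $\mathbb E\,\mathrm{err}_l\le\lambda_{jk}+\alpha_0$, conditionally on the partition.

Let $\psi_{jk}$ be the majority of the $\tau$ hypotheses. For a fixed $(x,y)$, round $l$ multiplies the total weight by $1+\mathrm{err}_l(x,y)$. If the majority errs under some mask, that mask ends with weight at least $2^{\tau/2}$. In that case
$$2^{\tau/2}\le|\mathcal J_j|\exp\Big(\sum_l\mathrm{err}_l(x,y)\Big),$$
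and hence $\sum_l\mathrm{err}_l(x,y)\ge\tau/4$. By Markov's inequality, this happens with probability at most $4(\lambda_{jk}+\alpha_0)$.

**Step 3: The margin.** Say that group $j$ *fails* on $(x,y)$ if some $\psi_{jk}$ errs under some mask. By (11) and $K\le M$, the probability that we do not abort and group $j$ fails is at most $4(\delta+M\gamma+2M\alpha_0)$. By Markov's inequality again, the probability that we abort or that more than $\eta m/3$ groups fail is at most
$$\alpha_0+\frac{12}{\eta}(\delta+M\gamma+2M\alpha_0)\le\frac{12(\delta+M\gamma)}{\eta}+\alpha.$$

A group that does not fail has $D_{jy}(x)=0$ and $D_{jk}(x)=w$ for all $k\ne y$. Every group has $D_{jk}(x)-D_{jy}(x)\ge-w$. Outside the event above, each $k\ne y$ therefore satisfies
$$D_k(x)-D_y(x)\ge mw\Big(1-\frac{2\eta}3\Big)>2\epsilon\Big(1-\frac\eta3\Big)\Big(1-\frac{2\eta}3\Big)\ge2(1-\eta)\epsilon.$$
This proves the error bound.

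**Step 4: Time.** We call Theorem 3.1 a total of $mK\tau$ times, in dimension at most $4n/m\le4nR/\epsilon$. Each group has at most $(n+1)^{2R}$ masks. Generating an example or computing the scores takes a number of hypothesis evaluations polynomial in $m$, $K$, $\tau$ and the number of masks. The stated bound follows. ∎

## 5 Comparison with Prior Guarantees

Table 1 lists running times for $M$ and $1/\alpha$ polynomial in $n$, and constant $\eta$. All algorithms use random examples only. The first two rows allow every distribution on $\{0,1\}^n$, and our bounds there also hold for boxes in $\mathbb R^n$.

| Problem | Best earlier result known to us | This work |
|---|---|---|
| Learning DNF formulas | $2^{\tilde O(n^{1/3})}$ (Klivans and Servedio, 2001) | $2^{\tilde O(n^{1/4})}$ |
| Agnostically learning conjunctions | $2^{\tilde O(n^{1/3})}$ (Diakonikolas et al., 2025) | $2^{\tilde O(n^{1/4})}$ |
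| Certified $\ell_0$ learning of box-localized data | Heuristic training (Pal et al., 2024) | $\exp((n/\epsilon)^{1/4}\,\mathrm{polylog}\,n)$ |

*Table 1: Running times.*

When $\delta=\gamma=0$, Theorem 4.3 certifies all but an $\alpha$ fraction of the data at radius $(1-\eta)\epsilon$. Its running time is quasi-polynomial whenever $\epsilon\ge n/\mathrm{polylog}\,n$. The bound improves as $\epsilon$ grows, because a larger separation allows smaller groups.

## 6 Conclusion, Limitations and Future Work

We showed that unlabeled data determine a space of dimension $2^{\tilde O(n^{1/4})}$ in which every box can be approximated. This lowers the exponent for distribution-free learning of DNF formulas from $1/3$ to $1/4$. It also turns strong localization on boxes into a learning guarantee with deterministic $\ell_0$ certificates.

Our results are asymptotic. The logarithmic factors are large and unoptimized, and we do not propose the algorithm as a practical replacement for Box-NN. The learner does not output boxes, and evaluating its hypothesis reruns the fitting procedure. The error in Theorem 4.3 is larger than the $\delta+\gamma$ that Pal et al. attain when the localization sets are known.

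We do not know whether $1/4$ is optimal. Polynomial-time learning of DNF formulas is impossible under average-case hardness assumptions (Daniely and Shalev-Shwartz, 2016; Daniely and Vardi, 2021), which leaves a wide gap. Our argument uses only the maximum of $\mathrm{count}_B$. Cover families for which this count also has light tails could lower the exponent further.

## A Auxiliary Lemmas and Proofs

**Proof of Lemma 2.3.** Let $\theta=1/(2s^2h)$. For a nonempty sublist $E$ with mean $\bar e_E$, define
$$\Psi(E)=\|\bar e_E\|^2\,|E|^\theta.$$
Start with $E=Y$. As long as one of the following moves leaves $E$ nonempty and strictly increases $\Psi$, make it:

- delete one member of $E$;
- keep only the members that equal $1$ on a given set of fewer than $s$ coordinates.

Each move shrinks $E$, so there are fewer than $|Y|$ moves. Since $1/\theta$ is an integer, the comparisons can be made in exact rational arithmetic. This gives the running time. Let $E$ be the final list and $\bar e$ its mean.

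*Size.* Any mean of nonzero binary vectors has squared norm in $[1/W,W]$. From $\Psi(E)\ge\Psi(Y)$ we obtain $|E|/|Y|\ge W^{-2/\theta}\ge\exp(-4s^2h^2)$.

*Every member correlates with the mean.* Put $\beta(e)=\langle e,\bar e\rangle/\|\bar e\|^2\ge0$. We claim that
$$\beta(e)\ge1-\theta/2\qquad\text{for all }e\in E.\tag{12}$$
Suppose $\beta(e)<1$, which forces $|E|\ge2$, and let $\bar e'$ be the mean after deleting $e$. By the Cauchy–Schwarz and Bernoulli inequalities,
$$\frac{\|\bar e'\|}{\|\bar e\|}\ge\frac{\langle\bar e',\bar e\rangle}{\|\bar e\|^2}=1+\frac{1-\beta(e)}{|E|-1}\ge\Big(\frac{|E|}{|E|-1}\Big)^{1-\beta(e)}.$$
The deletion does not increase $\Psi$, so $2(1-\beta(e))\le\theta$. This proves (12).

*Inner products have bounded moments.* Let $e,e'$ be independent uniform members of $E$, and put
$$\omega_k=\mathbb E\big(\langle e,e'\rangle/\|\bar e\|^2\big)^k.$$
For $\sigma\in[W]^k$, let $\pi_\sigma$ be the fraction of $E$ that equals $1$ on all coordinates of $\sigma$. When $\pi_\sigma>0$, let $\bar e_\sigma$ be the mean of these members. Expanding $k$ of the factors gives
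$$\mathbb E\langle e,e'\rangle^k=\sum_\sigma\pi_\sigma^2,\qquad \mathbb E\langle e,e'\rangle^{k+1}=\sum_{\sigma:\,\pi_\sigma>0}\pi_\sigma^2\|\bar e_\sigma\|^2.$$
Let $k<s$. If $\pi_\sigma\ge W^{-2s}$, then, because no move increases $\Psi$,
$$\|\bar e_\sigma\|^2\le\pi_\sigma^{-\theta}\|\bar e\|^2\le\exp(1/s)\,\|\bar e\|^2.$$
The remaining tuples contribute at most $W^{k+1-4s}$ to the second sum. Dividing by $\|\bar e\|^{2(k+1)}\ge W^{-(k+1)}$, we get
$$\omega_{k+1}\le\exp(1/s)\,\omega_k+W^{-2s}.$$
Since $\omega_0=1$ and $sW^{-2s}\le1$, it follows that $\omega_s\le2\exp(1)<6$.

*Positivity.* Let $Z=\langle e-\bar e,e'-\bar e\rangle/\|\bar e\|^2$. For every $k$,
$$\mathbb EZ^k=\big\|\mathbb E(e-\bar e)^{\otimes k}\big\|^2\big/\|\bar e\|^{2k}\ge0.\tag{13}$$
By (12),
$$\langle e,e'\rangle/\|\bar e\|^2=Z+\beta(e)+\beta(e')-1\ge Z+1-\theta.$$
Since $s$ is odd, taking $s$-th powers preserves this inequality. By (13), all terms of the binomial expansion have nonnegative expectation, so we may keep just one:
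$$6\ge\mathbb E(1-\theta+Z)^s\ge\binom sr(1-\theta)^{s-r}\,\mathbb EZ^r\ge\frac12\Big(\frac sr\Big)^r\,\mathbb EZ^r.$$
Thus $\mathbb EZ^r\le12(r/s)^r\le(4r/s)^r$. Substituting into (13) with $k=r$ proves the lemma. ∎

**Proof of Lemma 2.4.** First consider a nonnegative vector $v\in\mathbb R^V$. Sort its entries as $v_{(1)}\ge v_{(2)}\ge\cdots$, and put $v_{(|V|+1)}=0$. Let $H_k$ be the set of its top $k$ coordinates, and call these sets the *prefixes* of $v$. If $|c\cap H_k|\le\lambda\sqrt k$ for all $k$, then summation by parts and Cauchy–Schwarz give
$$\langle v,c\rangle=\sum_k(v_{(k)}-v_{(k+1)})\,|c\cap H_k|\le\lambda\sum_kv_{(k)}\big(\sqrt k-\sqrt{k-1}\big)\le\lambda\sum_k\frac{v_{(k)}}{\sqrt k}\le\lambda\sqrt h\,\|v\|.\tag{14}$$

For $\sigma\in V^k$ with $0\le k\le r$, let $\nu(\sigma)$ be the norm of the slice of $T$ whose first $k$ indices equal $\sigma$. For $k<r$, the vector $(\nu(\sigma,i))_{i\in V}$ is nonnegative and has norm $\nu(\sigma)$. Take the prefixes of all these vectors as the test sets. When $|V|\ge2$ there are at most $|V|\sum_{k<r}|V|^k\le2|V|^r$ of them, and when $|V|=1$ there is one.

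If $c$ satisfies the hypothesis, then (14) gives, for every $k<r$,
$$\sum_{\sigma\in c^{k+1}}\nu(\sigma)\le\lambda\sqrt h\sum_{\sigma\in c^k}\nu(\sigma).$$
The empty tuple has $\nu=\|T\|$. Iterating, we obtain
$$|\langle T,c^{\otimes r}\rangle|\le\sum_{\sigma\in c^r}\nu(\sigma)\le(\lambda\sqrt h)^r\|T\|.\qquad ∎$$

**Proof of Lemma 4.2.** Let $x$ and $x'$ differ only at a pixel $i\in P_j$. The scores of the other groups do not change. We claim that $D_{jk}(x')\le D_{jk}(x)+1$.

This is immediate if $D_{jk}(x)\ge w-1$. Otherwise, let $I$ attain $D_{jk}(x)$. Then $I\cup\{i\}\in\mathcal J_j$. Every mask $J\supseteq I\cup\{i\}$ gives the same masked input for $x$ and $x'$, and $\psi_{jk}$ accepts that input. This proves the claim.

By symmetry, each $D_k$ changes by at most one when one pixel changes. A difference of two scores therefore changes by at most $2\|x-x'\|_0$. If this is less than $\mathrm{margin}(x)$, the minimizing class stays the same. ∎
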